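\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mDelta}{\mathbf{\Delta}}
\newcommand{\mPhi}{\mathbf{\Phi}}
\newcommand{\ones}{\vec{1}}
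\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pn}[2]{\|#1\|_{(#2)}}

\title{Solving Directed Laplacian Systems by Random Elimination,\\ without Sparsifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cohen, Kelner, Peebles, Peng, Rao, Sidford and Vladu that row- or column-diagonally-dominant linear systems can be solved in almost-linear time. Like several later proofs, it gives nearly-linear time. Let $\mM$ be such a matrix, of order $n$, with $m$ nonzero entries and condition number $\kappa$, and let $b$ lie in its image. We find $x$ with $\norm{\mM x-b}_2\le\epsilon\norm{b}_2$ using, with high probability, $O((m+n)\log^{10}n\,\log^2(n\kappa/\epsilon))$ operations in exact real arithmetic.

The core algorithm, for Eulerian graphs, is a single loop. It picks a uniformly random vertex, splits the incident edges into parallel pieces, and randomly joins incoming pieces to outgoing ones. It needs no sparsifier, graph decomposition, diagonally dominant subset or undirected solver. The only substantial result quoted in the proof, including the reduction to the Eulerian case, is the matrix Freedman inequality.
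\end{abstract}

\section{Introduction}

Stationary distributions, hitting times and many other quantities attached to a Markov chain can be computed from linear systems in the Laplacian of a directed graph~\cite{CKP16}. Cohen, Kelner, Peebles, Peng, Rao, Sidford and Vladu~\cite{CKP17} showed how to solve these systems in almost-linear time, and the running time has since become nearly linear~\cite{CKK18,PS22}. Up to logarithmic factors, directed graphs are thus no more expensive than undirected ones.

They have, however, required much more machinery. For undirected graphs, Kyng and Sachdeva~\cite{KS16} run Gaussian elimination in a random order, replace the fill-in by a random sample, and bound the error with a matrix martingale. Even for Eulerian graphs, this plan meets three obstacles, all discussed in~\cite{CKK18}.

\begin{description}
\item[Density:] The sample has to keep the graph Eulerian, so its edges cannot be drawn independently. Averaging many degree-preserving samples makes the error small, but it multiplies the number of edges, and the graph must then be sparsified again and again.
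\item[Growth of Schur complements:] Elimination can increase the quadratic form of a directed Laplacian, by a factor of order $n$ on a directed cycle. Earlier algorithms therefore eliminate only inside specially chosen sets of vertices.
\item[Choice of norm:] For the same reason, an error that is small relative to a late Schur complement may be large relative to the input.
\end{description}

We show that the plan works nevertheless, with a uniformly random order and one sample per vertex. It is enough to store a \emph{length} on each edge and to let it decide how finely the edge is split. Each obstacle is then removed by a short elementary argument.

\subsection{Previous Work}

We describe the earlier proofs of the theorem, and then the ideas that we take from them and from elsewhere.

\subsubsection{Directed Laplacian Solvers}

The reduction from general systems to Eulerian ones is due to Cohen et al.~\cite{CKP16}. The solver of~\cite{CKP17} builds Eulerian sparsifiers from expander decompositions, uses them to square the random walk repeatedly, and controls the error by a recursion of iterative methods. A further reduction deals with large condition numbers. The first nearly-linear-time solver~\cite{CKK18}, which is the work closest to ours, alternates sparsification with random eliminations inside diagonally dominant subsets. Peng and Song~\cite{PS22} gave a more streamlined algorithm that eliminates such a subset in one block, by sparsified squaring, and analyzed it through augmented matrices. Kyng, Meierhans and Probst Gutenberg~\cite{KMP22} obtained a deterministic almost-linear-time solver from a crude sparsifier, again based on expander decompositions.

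To our knowledge, every previous almost-linear-time solver calls a directed sparsification routine. These routines have been improved a great deal, but each rests on a graph decomposition: into expanders~\cite{CKP17}, short cycles~\cite{CGP18}, or pieces of small effective resistance diameter~\cite{JSS25,PSZZ26}.

\subsubsection{Borrowed Ideas}

Our rule for pairing incoming with outgoing edges is the single-vertex elimination routine of~\cite{CKK18}. That paper also introduced the strategy of running one martingale per phase and measuring the total error in a norm built from all the intermediate graphs. Random ordering, splitting edges into parallel copies, and using Freedman's inequality once for the variance and once for the error come from~\cite{KS16}. Adding up resistances along a walk is a standard way to bound leverage scores in undirected Schur complements~\cite{DGGP19,SZ23}. Cycles were used to compare an Eulerian Laplacian with its symmetrization in~\cite{CKP16,CGP18}. Appendix~\ref{sec:general} is a version of the scaling method of~\cite{CKP16,AJSS19}, combined with Gremban's doubling trick~\cite{Gre96}. We prove everything that we use from these sources.

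\subsection{Our Results}

As in~\cite{CKP17,CKK18}, running times count exact arithmetic operations on real numbers.

\begin{itemize}
\item \textbf{Eulerian systems:} For a connected Eulerian graph with $m$ edges and arbitrary positive weights, random elimination followed by Richardson iteration reaches relative error $\epsilon$ in the energy norm with probability at least $1-m^{-2}$. The expected time is $O(m\log^9m\,\log(m/\epsilon))$. (See Theorem~\ref{thm:eulerian}.)
\item \textbf{Diagonally dominant systems:} A consistent row- or column-diagonally-dominant system, possibly singular, can be solved to relative residual $\epsilon$ in time $O((m+n)\log^{10}n\,\log^2(n\kappa/\epsilon))$ with high probability. This implies the main theorem of~\cite{CKP17}, Theorem~4.1 in its arXiv version. (See Theorem~\ref{thm:main}.)
\end{itemize}

The contribution is the proof and not the running time, since better logarithmic factors are known~\cite{PS22,JSS25}. Its new ingredients are the splitting rule that makes sparsification unnecessary (Lemmas~\ref{lem:lengths}--\ref{lem:rounds}), the growth bound for a uniformly random order (Lemma~\ref{lem:growth}), and a one-paragraph proof of convergence (Lemma~\ref{lem:contraction}). We neither use nor reprove the sparsification theorem of~\cite{CKP17}.

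\subsection{Paper Overview}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and outlines the argument.
\item Section~\ref{sec:elim} gives the elimination algorithm, bounds its cost, and describes the error of one step.
\item Section~\ref{sec:solver} shows that the output is a good preconditioner.
\item Appendix~\ref{sec:general} passes from Eulerian systems to all diagonally dominant ones.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Matrices:} Matrices are in bold, $\preceq$ is the positive semidefinite order, and $\norm{\cdot}_p$ denotes the $\ell_p$ norm and the operator norm it induces. We write $\kappa(\mM)=\norm{\mM}_2\norm{\mM^+}_2$, where $\mM^+$ is the pseudoinverse. A matrix $\mM$ is \emph{row diagonally dominant} if $|\mM_{ii}|\ge\sum_{j\ne i}|\mM_{ij}|$ for all $i$, and \emph{column diagonally dominant} if $\mM^\top$ has this property.

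\medskip\noindent
\textbf{Martingales:} We write $\Ex_i$ for expectation conditioned on everything that precedes step $i$ of a random process. We use the following form of Freedman's inequality.

\begin{theorem}[Matrix Freedman; Corollary 1.3 of \cite{Tro11}]\label{thm:freedman}
Let $\mX_1,\mX_2,\dots$ be a finite adapted sequence of random $n\times n$ matrices with $\Ex_i\mX_i=0$ and $\norm{\mX_i}_2\le R$. Let $\mW=\sum_i\Ex_i[\mX_i\mX_i^\top+\mX_i^\top\mX_i]$. For all $\delta,\sigma>0$,
\[
\Pr\Big[\big\|\textstyle\sum_i\mX_i\big\|_2\ge\delta\ \text{ and }\ \norm{\mW}_2\le\sigma^2\Big]\le 2n\exp\Big(-\dfrac{\delta^2/2}{\sigma^2+R\delta/3}\Big).
\]
\end{theorem}

\subsection{Directed Laplacians}

\textbf{Graphs:} Our graphs are directed multigraphs on $\{0,1,\dots,n\}$, $n\ge1$, with positive edge weights $w_e$ and no loops. A graph is \emph{Eulerian} if at each vertex the incoming and outgoing weights have the same sum. Vertex $0$ is the \emph{ground}. We write $\chi_1,\dots,\chi_n$ for the standard basis of $\R^n$ and set $\chi_0=0$; likewise $x_0=0$ for $x\in\R^n$. For an edge $e=(u,v)$, let $g_e=\chi_u-\chi_v$.

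\medskip\noindent
\textbf{Grounded Laplacian:} The \emph{matrix of} a graph is
\[
\mA=\sum_{e=(u,v)}w_e\,g_e\chi_u^\top ,
\]
which is its directed Laplacian with the row and column of the ground deleted. In an Eulerian graph $\sum_{e=(u,v)}w_e(x_u^2-x_v^2)=0$, and therefore
\begin{equation}\label{eq:energy}
x^\top\mA x=\frac12\sum_e w_e\,(g_e^\top x)^2 .
\end{equation}
We call this the \emph{energy} of $x$ and denote its square root by $\norm{x}_{\mA}$. It is a seminorm. If the graph is connected, it is a norm, and $\mA$ is invertible.

\subsection{Overview of Approach}

\textbf{Keeping the graph sparse:} Every edge created by the algorithm stands for a walk in the input graph. Its length $\ell_e$ is the total resistance of that walk, so $w_e\ell_e$ serves as a bound on its leverage score. We split the edges at a vertex until this bound is at most $1/K$, for a polylogarithmic $K$, and then a single random pairing is accurate. The point is that pairing conserves $\sum_ew_e\ell_e$, which starts at $m$. So all the splitting adds only $O(Km\log m)$ edges in expectation.

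\medskip\noindent
\textbf{Bounding the error:} In the analysis, we group the eliminations into phases, each of which removes half of the remaining vertices. An Eulerian graph is a sum of cycles, and a random half of the vertices is unlikely to contain a long stretch of any of them. This limits the growth of the energy within a phase to a factor $O(\log^2m)$, which is enough for Freedman's inequality.

\medskip\noindent
\textbf{Solving:} We measure a vector by its largest energy at the start of any phase. Testing against one harmonic extension shows that Richardson iteration contracts in this norm.

\section{Sparse Elimination in Eulerian Graphs}\label{sec:elim}

Fix a connected Eulerian graph $G$ with $m$ edges and matrix $\mA$, and note that $m\ge n+1$. Set
\[
\lambda=\lceil C\ln m\rceil\qquad\text{and}\qquad K=\lambda^7,
\]
where $C\ge4$ is a sufficiently large absolute constant. The constants hidden in expressions such as $O(\lambda)$ and $\Omega(\lambda)$ do not depend on $C$. Section~\ref{sec:alg} presents the algorithm and its cost, and Section~\ref{sec:one} examines a single elimination.

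\subsection{The Algorithm}\label{sec:alg}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
$\textsc{Factor}(G)$

\textbf{Input:} a connected Eulerian graph $G$ on $\{0,1,\dots,n\}$.

\smallskip
Give each edge the length $\ell_e=1/w_e$. Then, for $t=1,\dots,n$:
\begin{enumerate}
\item Pick $v_t$ uniformly from $\{1,\dots,n\}\setminus\{v_1,\dots,v_{t-1}\}$. Record the column $c_t$, the row $r_t^\top$ and the diagonal entry $d_t$ of $v_t$ in the matrix of the current graph.
\item Split each edge $e$ at $v_t$ into $\lceil Kw_e\ell_e\rceil$ parallel \emph{pieces}, which share its weight equally and all have length $\ell_e$.
\item While pieces remain, perform the following \emph{round}.
\begin{enumerate}
\item Let $f$ be a lightest piece, and let $\mu$ be its weight.
\item Among the pieces on the other side of $v_t$ (outgoing if $f$ is incoming, and vice versa), draw $f'$ with probability proportional to its current weight.
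\item The two pieces form a path $u\to v_t\to u'$. Unless $u=u'$, add an edge $(u,u')$ of weight $\mu$ and length $\ell_f+\ell_{f'}$.
\item Subtract $\mu$ from the weights of $f$ and $f'$, and delete pieces of weight zero.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $\mP=\sum_t c_tr_t^\top/d_t$, stored as the list of triples $(c_t,r_t,d_t)$.
\end{minipage}}
\caption{Random elimination with lengths.}\label{fig:factor}
\end{figure}

The algorithm appears in Figure~\ref{fig:factor}. A round keeps the graph Eulerian, so $f'$ always exists, and no weight becomes negative because $f$ is lightest. If $d_t=0$, then $v_t$ has no edges and $c_t=r_t=0$; in this case we read $c_tr_t^\top/d_t$ as zero.

Let $G_t$ be the graph after $t$ eliminations and $\mA_t$ its matrix, so that $\mA_0=\mA$ and $\mA_n=0$. Exact Gaussian elimination would subtract $c_tr_t^\top/d_t$ at step $t$. We define the \emph{error} $\mDelta_t$ by
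\begin{equation}\label{eq:step}
\mA_{t-1}+\mDelta_t=\mA_t+c_tr_t^\top/d_t .
\end{equation}
Summing over $t$ gives $\mP=\mA+\sum_t\mDelta_t$. The rows and columns of $\mA_t$ and $\mDelta_t$ at $v_1,\dots,v_t$ are zero. The vectors $c_t$ and $r_t$ vanish at $v_1,\dots,v_{t-1}$ and equal $d_t$ at $v_t$, so the output is an LU factorization of $\mP$.

\begin{lemma}[Lengths]\label{lem:lengths}
At all times $\sum_ew_e\ell_e\le m$, and every edge or piece $e$ satisfies $(g_e^\top x)^2\le2\ell_e\norm{x}_{\mA}^2$ for all $x$.
\end{lemma}

\begin{proof}
The sum starts at $m$ and is unchanged by splitting. A round removes $\mu(\ell_f+\ell_{f'})$ from it and adds back at most the same amount.

By induction, $G$ contains a walk of total length $\ell_e$ from the tail of $e$ to its head. Let $\pi$ be a simple path with the same ends inside this walk. By Cauchy--Schwarz and~\eqref{eq:energy},
\[
(g_e^\top x)^2=\Big(\sum_{f\in\pi}g_f^\top x\Big)^2\le\Big(\sum_{f\in\pi}\frac1{w_f}\Big)\Big(\sum_{f\in\pi}w_f(g_f^\top x)^2\Big)\le2\ell_e\norm{x}_{\mA}^2 .\qedhere
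\]
\end{proof}

\begin{lemma}[Size]\label{lem:size}
No elimination makes more than $Km^2$ pieces. In expectation, \textsc{Factor} takes time $O(m\log^{10}m)$ and its output has $O(m\log^9m)$ nonzero entries.
\end{lemma}

\begin{proof}
Let $m_t$ be the number of edges of $G_t$, and let $s_t$ be the number of pieces made at $v_t$. Splitting adds at most $K\sum_{e\ni v_t}w_e\ell_e\le Km$ edges. A round deletes at least one piece and adds at most one edge. Hence $s_t\le m+nKm\le Km^2$.

A given edge of $G_{t-1}$ is incident to $v_t$ with probability at most $2/(n-t+1)$, so
\[
\Ex[m_t-m_{t-1}]\le\frac{2Km}{n-t+1}
\qquad\text{and}\qquad
\Ex s_t\le\frac{2(\Ex m_{t-1}+Km)}{n-t+1}.
\]
It follows that $\Ex m_t=O(Km\log m)$ and $\Ex\sum_ts_t=O(Km\log^2m)$. The vectors $c_t$ and $r_t$ have at most $s_t+1$ nonzero entries each. There are at most $s_t$ rounds at $v_t$. Each takes time $O(\log m)$ if the pieces on either side are kept in a balanced tree that stores sums and minima of weights.
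\end{proof}

\subsection{The Error of One Elimination}\label{sec:one}

We now write $\mDelta_t$ as a martingale with one rank-one step per round. Its variance is controlled by the \emph{star}
\[
\mT_t=\sum_{e\in G_{t-1},\ e\ni v_t}w_e\,g_eg_e^\top ,
\]
which is not affected by splitting.

\begin{lemma}[Rounds]\label{lem:rounds}
We have $\mDelta_t=\sum_i\mX_i$, summed over the rounds at $v_t$, where $\Ex_i\mX_i=0$ and $\mX_i$ is $-\mu_iq_ip_i^\top$ or its transpose. Here $\mu_i$ is the weight used in round $i$, and:
\begin{enumerate}
\item each of $p_i$ and $q_i$ is a difference of two convex combinations of vectors $g_f$, taken over pieces $f$ with $\mu_i\ell_f\le1/K$;
\item in every outcome, $\sum_i\Ex_i[\mu_i(p_ip_i^\top+q_iq_i^\top)]\preceq O(\lambda)\,\mT_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=v_t$. Between rounds, let $d$ be the current total weight on each side of $v$, and let
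\[
a=\sum_{f=(u,v)}w_f\chi_u,\qquad b=\sum_{f=(v,u')}w_f\chi_{u'},\qquad
\mPhi=\frac{ba^\top}{d}+\sum_{\text{past rounds}}\mu\,\chi_{u'}\chi_u^\top ,
\]
where the first term of $\mPhi$ is zero if $d=0$. At the start, $c_t=d\chi_v-b$ and $r_t=d\chi_v-a$. Exact elimination therefore replaces the contribution of the edges at $v$ by $\operatorname{diag}(a_{\rm start})-\mPhi_{\rm start}$. The algorithm replaces it by $\sum\mu(\chi_u-\chi_{u'})\chi_u^\top=\operatorname{diag}(a_{\rm start})-\mPhi_{\rm end}$. So $\mDelta_t=\mPhi_{\rm start}-\mPhi_{\rm end}$, and we let $\mX_i$ be the decrease of $\mPhi$ in round $i$.

Consider a round in which the lightest piece $f=(u,v)$ is incoming; the other case is the same after transposing. If $\mu=d$, there is one piece on each side and $\mPhi$ does not change, so we take $p=q=0$. Otherwise put $a'=a-\mu\chi_u$, $b'=b-\mu\chi_{u'}$ and $d'=d-\mu$. Then $\mPhi$ increases by
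\[
\mu\chi_{u'}\chi_u^\top+\frac{b'a'^\top}{d'}-\frac{ba^\top}{d}=\mu\,qp^\top,
\qquad\text{where}\quad q=\chi_{u'}-\frac bd,\quad p=\chi_u-\frac{a'}{d'} .
\]
The weight $\mu$ and the vector $p$ are fixed before $f'$ is drawn, and $\Ex_iq=0$. Hence $\Ex_i\mX_i=0$. The vector $p$ is $g_f$ minus a weighted average of the $g_e$ over incoming pieces, and $-q$ is $g_{f'}$ minus a weighted average over outgoing pieces. Every remaining piece $e$ has $\mu\ell_e\le w_e\ell_e\le1/K$. This proves the first property.

For the second, convexity gives $pp^\top\preceq2g_fg_f^\top+2\mT_t/d'$, and $\Ex_iqq^\top\preceq\Ex_ig_{f'}g_{f'}^\top\preceq\mT_t/d$. If $s$ pieces remain before the round, then $2d\ge s\mu$. Also $d'\ge\mu$, so $d'\ge d/2$. Thus
\[
\Ex_i[\mu(pp^\top+qq^\top)]\preceq2\mu\,g_fg_f^\top+\frac{10}{s}\,\mT_t .
\]
The piece $f$ is deleted in this round, so the first terms sum to at most $2\mT_t$. The values of $s$ are distinct and at most $Km^2$, so the second terms sum to at most $O(\lambda)\,\mT_t$.
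\end{proof}

\section{Solving Directed Laplacian Systems}\label{sec:solver}

Our goal is the following theorem.

\begin{theorem}\label{thm:main}
Let $\mM\in\R^{n\times n}$, $n\ge2$, be row or column diagonally dominant with $m$ nonzero entries. Given $b$ in the image of $\mM$ and $0<\epsilon\le1$, a randomized algorithm computes $x$ with $\norm{\mM x-b}_2\le\epsilon\norm{b}_2$. With high probability, its running time is
\[
O\Big((m+n)\log^{10}n\,\log^2\frac{n\,\kappa(\mM)}{\epsilon}\Big).
\]
\end{theorem}

High probability means $1-n^{-c}$ for any fixed $c$. The bound in~\cite{CKP17} is $\widetilde O\big((m+n2^{O(\sqrt{\log n\log\log n})})\log^3(\kappa(\mD)\kappa(\mM)/\epsilon)\big)$, where $\mD$ is the diagonal of $\mM$ and $\widetilde O$ hides polylogarithmic factors, so it follows from ours. In Appendix~\ref{sec:general} we derive Theorem~\ref{thm:main} from the Eulerian case, which is the subject of this section.

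\begin{theorem}[Eulerian Solver]\label{thm:eulerian}
Let $\mA$ be the matrix of a connected Eulerian graph with $m$ edges, let $b\in\R^n$, and let $0<\epsilon\le1$. In expected time $O(m\log^9m\,\log(m/\epsilon))$ one can compute $x$ such that, with probability at least $1-m^{-2}$,
\[
\norm{x-\mA^{-1}b}_{\mA}\le\epsilon\norm{\mA^{-1}b}_{\mA}.
\]
\end{theorem}

Section~\ref{sec:phases} defines the phases and says when a phase is accurate. Section~\ref{sec:accuracy} shows that each phase is very likely to be accurate, and Section~\ref{sec:richardson} shows that this suffices.

\subsection{Phases and Harmonic Extensions}\label{sec:phases}

Set $t_0=0$ and $t_{k+1}=t_k+\lceil(n-t_k)/2\rceil$. This sequence reaches $n$ after $N=\lfloor\log_2n\rfloor+1\le\lambda$ steps. For $0\le k<N$, \emph{phase $k$} consists of the eliminations with $t_k<t\le t_{k+1}$. Write
\[
\mS_k=\mA_{t_k},\qquad\pn{x}{k}^2=x^\top\mS_kx,\qquad\mE_k=\sum_{t_k<t\le t_{k+1}}\mDelta_t,\qquad\theta=\frac1{4N}.
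\]

\begin{definition}[Accurate Phase]
A matrix $\mE$ is \emph{$k$-small} if $|y^\top\mE x|\le\theta\pn{y}{k}\pn{x}{k}$ for all $x$ and $y$. Phase $k$ is \emph{accurate} if $\mE_k$ is $k$-small.
\end{definition}

This is the asymmetric approximation of~\cite{CKP17}. To compare different times we use the \emph{harmonic extension of $x$ at time $t$}. It is the vector $y$ obtained from $x$ by resetting the coordinates $v_t,v_{t-1},\dots,v_1$, in this order, so that $y^\top c_i=0$ for all $i\le t$. This is back substitution, and we leave coordinate $v_i$ alone if $c_i=0$. Multiplying~\eqref{eq:step} by $y^\top$ and telescoping gives
\begin{equation}\label{eq:harmonic}
y^\top(\mA_i+\mDelta_{i+1}+\dots+\mDelta_j)=y^\top\mA_j\qquad\text{for all }i\le j\le t .
\end{equation}

\begin{lemma}[Extension]\label{lem:extension}
Suppose that the phases before phase $k$ are accurate, and let $y$ be the harmonic extension of $x$ at time $t_k$. Then $\pn{y}{j}^2\le2\pn{x}{k}^2$ for all $j\le k$.
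\end{lemma}

\begin{proof}
For $j<k$, equation~\eqref{eq:harmonic} gives $\pn{y}{j+1}^2=y^\top(\mS_j+\mE_j)y\ge(1-\theta)\pn{y}{j}^2$. Now use $\pn{y}{k}=\pn{x}{k}$ and $(1-\theta)^N\ge3/4$.
\end{proof}

\subsection{Accuracy of a Phase}\label{sec:accuracy}

Fix a phase $k$. Merge the parallel edges of the Eulerian graph $G_{t_k}$, and repeatedly subtract a simple directed cycle with the weight of its lightest edge. This expresses the graph as a positive combination of at most $m^2$ cycles. (They are used only in the analysis.) A \emph{run} is a set of $\lambda$ consecutive vertices on one of these cycles that has at least $\lambda$ vertices. There are at most $m^3$ runs.

For $t_k\le t\le t_{k+1}$, let $\mE(t)=\sum_{t_k<i\le t}\mDelta_i$. We call the time $t$ \emph{safe} if $\mE(t)$ is $k$-small and $\{v_1,\dots,v_t\}$ contains no run. The time $t_k$ is safe.

\begin{lemma}[Growth]\label{lem:growth}
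If $t$ is safe, then $x^\top\mA_tx\le20\lambda^2\pn{x}{k}^2$ for all $x$.
\end{lemma}

\begin{proof}
Let $y=x+z$ be the harmonic extension of $x$ at time $t$, so that $z$ is supported on $\{v_1,\dots,v_t\}$. We first show that
\begin{equation}\label{eq:sector}
|x^\top\mS_kz|\le2\lambda\pn{x}{k}\pn{z}{k}.
\end{equation}
Take one of the cycles, with its vertices $u_i$ indexed cyclically. There is a value $\zeta$ that $z$ attains within every $\lambda$ consecutive positions. Indeed, if the cycle has fewer than $\lambda$ vertices, any value of $z$ on it will do. Otherwise $\zeta=0$ works, because no run has been eliminated. By Cauchy--Schwarz, $(z_{u_i}-\zeta)^2\le\lambda\sum_{j=i}^{i+\lambda-1}(z_{u_j}-z_{u_{j+1}})^2$, and so
\begin{align*}
\Big|\sum_i(x_{u_i}-x_{u_{i+1}})z_{u_i}\Big|
&=\Big|\sum_i(x_{u_i}-x_{u_{i+1}})(z_{u_i}-\zeta)\Big|\\
&\le\lambda\Big(\sum_i(x_{u_i}-x_{u_{i+1}})^2\Big)^{1/2}\Big(\sum_i(z_{u_i}-z_{u_{i+1}})^2\Big)^{1/2}.
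\end{align*}
Summing over the cycles with their weights, and using Cauchy--Schwarz and~\eqref{eq:energy}, gives~\eqref{eq:sector}.

Let $\mH=\mS_k+\mE(t)$. By~\eqref{eq:harmonic}, $y^\top\mH z=y^\top\mA_tz=0$. Since $\theta\le1/4$,
\[
\tfrac34\pn{z}{k}^2\le z^\top\mH z=-x^\top\mH z\le(2\lambda+\tfrac14)\pn{x}{k}\pn{z}{k}.
\]
Hence $\pn{z}{k}\le3\lambda\pn{x}{k}$ and $\pn{y}{k}\le4\lambda\pn{x}{k}$. Finally, $x^\top\mA_tx=y^\top\mA_ty=y^\top\mH y\le\frac54\pn{y}{k}^2$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
Condition on any history up to time $t_k$ in which the earlier phases are accurate. Then phase $k$ is accurate with probability at least $1-m^{-3}$.
\end{lemma}

\begin{proof}
We work on the coordinates that remain at time $t_k$, and let $\mU=(\mS_k+\mS_k^\top)/2$ on these coordinates. Since $\pn{\cdot}{0}=\norm{\cdot}_{\mA}$ is a norm, Lemma~\ref{lem:extension} shows that $\mU$ is positive definite. Write $\bar p=\mU^{-1/2}p$ for vectors and $\bar\mX=\mU^{-1/2}\mX\mU^{-1/2}$ for matrices. Then $\mE(t)$ is $k$-small exactly when $\norm{\bar\mE(t)}_2\le\theta$.

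Let $\tau$ be the first unsafe time, or $t_{k+1}$ if there is none. If the phase is not accurate, then either a whole run is eliminated during the phase, or $\norm{\bar\mE(\tau)}_2>\theta$. The phase eliminates a uniformly random set of $h=t_{k+1}-t_k$ of the $n-t_k$ remaining vertices. This is at most two thirds of them, unless only one remains. So the first event has probability at most $m^3(2/3)^\lambda$. We bound the second by two applications of Theorem~\ref{thm:freedman}. In both, the terms after time $\tau$ are replaced by zero, which is allowed because the event $t\le\tau$ is determined before step $t$.

\emph{The stars.} Let $\beta=20\lambda^2$ and $t_k<t\le\tau$. The time $t-1$ is safe, so Lemma~\ref{lem:growth} and~\eqref{eq:energy} give $\sum_{e\in G_{t-1}}w_e\bar g_e\bar g_e^\top\preceq2\beta\mI$. The vertex $v_t$ is uniform among at least $h$ candidates, and an edge has two endpoints. Therefore
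\[
0\preceq\bar\mT_t\preceq2\beta\mI\qquad\text{and}\qquad\Ex_t\bar\mT_t\preceq(4\beta/h)\mI .
\]
The differences $\bar\mT_t-\Ex_t\bar\mT_t$ have norm at most $2\beta$, and for them $\mW\preceq2\sum_t\Ex_t\bar\mT_t^2\preceq16\beta^2\mI$. Theorem~\ref{thm:freedman} with $\delta=\beta\lambda$ shows that, except with probability $2ne^{-\Omega(\lambda)}$,
\begin{equation}\label{eq:stars}
\sum_{t_k<t\le\tau}\bar\mT_t\preceq(4+\lambda)\beta\,\mI=O(\lambda^3)\,\mI .
\end{equation}

\emph{The errors.} Let $f$ be a piece made in this phase, and let $y$ be the harmonic extension of a vector $x$ at time $t_k$. By Lemmas~\ref{lem:lengths} and~\ref{lem:extension},
\[
(g_f^\top x)^2=(g_f^\top y)^2\le2\ell_f\pn{y}{0}^2\le4\ell_f\pn{x}{k}^2 .
\]
As $x$ was arbitrary, $\norm{\bar g_f}_2^2\le4\ell_f$. Now use Lemma~\ref{lem:rounds} to write $\mE(\tau)=\sum_i\mX_i$, summed over all rounds of the phase up to time $\tau$. By the first property in that lemma, $\mu_i\norm{\bar p_i}_2^2$ and $\mu_i\norm{\bar q_i}_2^2$ are at most $16/K$. Hence
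\[
\norm{\bar\mX_i}_2\le\frac{16}K\qquad\text{and}\qquad
\bar\mX_i\bar\mX_i^\top+\bar\mX_i^\top\bar\mX_i\preceq\frac{16}K\,\mu_i(\bar p_i\bar p_i^\top+\bar q_i\bar q_i^\top).
\]
By the second property, this martingale has $\mW\preceq O(\lambda/K)\sum_{t_k<t\le\tau}\bar\mT_t$. So $\norm{\mW}_2=O(\lambda^{-3})$ whenever~\eqref{eq:stars} holds. Apply Theorem~\ref{thm:freedman} with $\delta=1/(4\lambda)\le\theta$, $R=16\lambda^{-7}$ and $\sigma^2=O(\lambda^{-3})$. The probability that~\eqref{eq:stars} holds and $\norm{\bar\mE(\tau)}_2>\theta$ is at most $2ne^{-\Omega(\lambda)}$.

The total failure probability is at most $m^3(2/3)^\lambda+4ne^{-\Omega(\lambda)}$, which is at most $m^{-3}$ when $C$ is large.
\end{proof}

\subsection{Convergence of Richardson Iteration}\label{sec:richardson}

Define $\norm{x}_*=\max_{0\le k<N}\pn{x}{k}$. By~\eqref{eq:energy} and Lemma~\ref{lem:lengths}, $\pn{x}{k}^2\le\sum_ew_e\ell_e\norm{x}_{\mA}^2\le m\norm{x}_{\mA}^2$, so
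\begin{equation}\label{eq:equiv}
\norm{x}_{\mA}\le\norm{x}_*\le\sqrt m\,\norm{x}_{\mA}.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contraction}
If all phases are accurate, then $\mP$ is invertible and $\norm{(\mI-\mP^{-1}\mA)z}_*\le\frac12\norm{z}_*$ for all $z$.
\end{lemma}

\begin{proof}
Given $x$, choose $k$ with $\pn{x}{k}=\norm{x}_*$, and let $y$ be the harmonic extension of $x$ at time $t_k$. For $j\ge k$, the matrices $\mS_j$ and $\mE_j$ involve only coordinates on which $y$ and $x$ agree. Together with Lemma~\ref{lem:extension}, this gives $\norm{y}_*\le\sqrt2\norm{x}_*$. Together with~\eqref{eq:harmonic} and $\mP=\mA+\sum_j\mE_j$, it gives
\[
y^\top\mP x=x^\top\mS_kx+\sum_{j\ge k}x^\top\mE_jx\ge(1-N\theta)\norm{x}_*^2=\tfrac34\norm{x}_*^2 .
\]
In particular, $\mP$ is invertible. Now take $x=(\mI-\mP^{-1}\mA)z$, so that $\mP x=\sum_j\mE_jz$. Then
\[
\tfrac34\norm{x}_*^2\le\sum_jy^\top\mE_jz\le\tfrac14\norm{y}_*\norm{z}_*\le\tfrac{\sqrt2}4\norm{x}_*\norm{z}_* ,
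\]
and $\sqrt2/3<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eulerian}]
Run \textsc{Factor}, and return $0$ if some $d_t$ is zero. Otherwise start from $x=0$ and repeat
\[
x\leftarrow x+\mP^{-1}(b-\mA x)
\]
$\lceil\log_2(\sqrt m/\epsilon)\rceil$ times. Applying $\mP^{-1}$ takes two sparse triangular solves, so Lemma~\ref{lem:size} gives the expected running time. By Lemma~\ref{lem:accuracy}, all $N\le m$ phases are accurate with probability at least $1-m^{-2}$. In that case $\mP$ is invertible, so no $d_t$ is zero. Each iteration multiplies $x-\mA^{-1}b$ by $\mI-\mP^{-1}\mA$, and the error bound follows from Lemma~\ref{lem:contraction} and~\eqref{eq:equiv}.
\end{proof}

\appendix
\section{From Eulerian to Diagonally Dominant Systems}\label{sec:general}

Here we prove Theorem~\ref{thm:main} by the method of~\cite{CKP16,AJSS19}. We add $\alpha\mI$ to the matrix, rescale it to be Eulerian, and use the resulting solver to find the rescaling for $\alpha/2$.

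\subsection{Normalization}

We may assume that $b\ne0$. Let $\kappa=\kappa(\mM)$. Negate some of the equations and scale the whole system so that the diagonal $\mD$ is nonnegative with largest entry $1$. Then $\norm{\mM}_2\ge1$, so $\norm{\mM^+}_2\le\kappa$. Write $\mM=\mD-\mW_1+\mW_2$, where $\mW_1$ and $\mW_2$ are nonnegative with disjoint supports. The matrix
\[
\begin{pmatrix}\mD-\mW_1&-\mW_2\\-\mW_2&\mD-\mW_1\end{pmatrix}
\]
is diagonally dominant in the same sense as $\mM$, and it maps $(x,-x)$ to $(\mM x,-\mM x)$. If $(x',x'')$ has relative residual at most $\epsilon$ for this matrix and the right-hand side $(b,-b)$, then so does $(x'-x'')/2$ for $\mM$ and $b$. After doubling $n$ and $m$, we may therefore assume that the off-diagonal entries of $\mM$ are nonpositive, and that $b=\mM x^*$ for some $x^*$ with $\norm{x^*}_2\le\kappa\norm{b}_2$.

Let $\mB$ be whichever of $\mM$ and $\mM^\top$ is column diagonally dominant, and let $\mB_\alpha=\mB+\alpha\mI$ for $0<\alpha\le1$. The matrix $\mI-\mB$ is nonnegative with column sums at most $1$. Hence
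\begin{equation}\label{eq:neumann}
\mB_\alpha^{-1}=\sum_{j\ge0}\frac{(\mI-\mB)^j}{(1+\alpha)^{j+1}},\qquad
\mB_\alpha^{-1}\ge\tfrac12\mI\ \text{ entrywise},\qquad\norm{\mB_\alpha^{-1}}_1\le\frac1\alpha .
\end{equation}

\subsection{Scalings}

We call $q$ an \emph{$\alpha$-scaling} if $\norm{\mB_\alpha q-\ones}_\infty\le1/2$. By~\eqref{eq:neumann}, its entries lie between $1/4$ and $3n/(2\alpha)$.

\begin{lemma}[Solving with a Scaling]\label{lem:trial}
Given an $\alpha$-scaling $q$, a vector $c$ and $0<\eta\le1$, a trial taking time $O((m+n)\log^9n\,\log(n/(\alpha\eta)))$ finds, with probability at least $1/2$, a vector $x$ with $\norm{\mB_\alpha x-c}_2\le\eta\norm{c}_2$. The same holds for $\mB_\alpha^\top$.
\end{lemma}

\begin{proof}
Let $\mQ=\operatorname{diag}(q)$ and $\mA=\mB_\alpha\mQ$. This matrix has nonpositive off-diagonal entries, positive column sums, and row sums at least $1/2$. Form a graph with an edge $(u,v)$ of weight $-\mA_{vu}$ for each nonzero off-diagonal entry. For each $u$, add an edge $(u,0)$ weighted by the sum of column $u$ and an edge $(0,u)$ weighted by the sum of row $u$. The graph is connected and Eulerian, and its matrix is $\mA$. Reversing its edges gives $\mA^\top$.

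The edges leaving the ground show that $\norm{z}_2\le2\norm{z}_{\mA}$ for all $z$, and dominance in both rows and columns gives $\norm{\mA}_2\le2\max_u\mA_{uu}\le6n/\alpha$. For $z^*=\mA^{-1}c$ we have $\norm{z^*}_{\mA}^2=c^\top z^*$, so $\norm{z^*}_{\mA}\le2\norm{c}_2$. When it succeeds, Theorem~\ref{thm:eulerian} with accuracy $\epsilon'$ therefore yields $z$ with
\[
\norm{\mA z-c}_2\le\frac{12n}\alpha\norm{z-z^*}_{\mA}\le\frac{24n\epsilon'}\alpha\norm{c}_2 ,
\]
and likewise for $\mA^\top$. For $\mB_\alpha$, return $x=\mQ z$. For $\mB_\alpha^\top$, solve $\mA^\top x=\mQ c$, which loses a further factor $\kappa(\mQ)\le6n/\alpha$. So $\epsilon'=\eta\alpha^2/(144n^2)$ suffices. Stop the algorithm at four times its expected time bound. It is stopped with probability at most $1/4$, and it errs with probability at most $1/4$.
\end{proof}

We can check a residual directly, so we can repeat trials until one succeeds. We call this a \emph{solve at $\alpha$}.

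\begin{lemma}[Halving]\label{lem:halving}
Given an $\alpha$-scaling, $O(\log n)$ solves at $\alpha$ with $\eta=1/(6\sqrt n)$ produce an $(\alpha/2)$-scaling.
\end{lemma}

\begin{proof}
Start from $q'=0$. Given the residual $\rho=\ones-\mB_{\alpha/2}q'$, use one solve to find $x$ with $\norm{\mB_\alpha x-\rho}_1\le\norm{\rho}_1/6$, and add $x$ to $q'$. The new residual is $(\rho-\mB_\alpha x)+\frac\alpha2x$. By~\eqref{eq:neumann}, its $\ell_1$ norm is at most $(\frac16+\frac12\cdot\frac76)\norm{\rho}_1=\frac34\norm{\rho}_1$. The norm starts at $n$, so it falls below $1/2$ after $O(\log n)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying the first $O(\log n)$ terms of the series~\eqref{eq:neumann} to $\ones$ gives a $1$-scaling. For $\alpha=1,\frac12,\frac14,\dots$, use one solve with $\eta=\epsilon/(4\sqrt n)$ to find $x$ such that
\[
(\mM+\alpha\mI)x=b+\rho,\qquad\norm{\rho}_2\le\eta\norm{b}_2 .
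\]
Return $x$ if $\norm{\mM x-b}_2\le\epsilon\norm{b}_2$. Otherwise apply Lemma~\ref{lem:halving} and continue.

To see when this stops, let $\mH=\alpha(\mM+\alpha\mI)^{-1}$. Then $\norm{\mH}_2\le\sqrt n$ by~\eqref{eq:neumann}, and $\mH b=\alpha(\mI-\mH)x^*$. Therefore
\[
\mM x-b=\rho-\alpha x=(\mI-\mH)(\rho-\alpha x^*),
\]
which has norm at most $2\sqrt n\,(\eta+\alpha\kappa)\norm{b}_2$. The test is passed once $\alpha\le\epsilon/(4\sqrt n\,\kappa)$, so the algorithm does not need to know $\kappa$.

There are thus at most $J=O(\log n\,\log(n\kappa/\epsilon))$ solves. Each trial succeeds with probability at least $1/2$ whatever happened before, so by the Chernoff bound there are $O(J+\log n)$ trials with high probability. Each takes time $O((m+n)\log^9n\,\log(n\kappa/\epsilon))$, which gives the stated bound.
\end{proof}

\end{document}
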